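# Sparse Group Lasso Neural Networks Can Select Arbitrarily Many Features from Eight Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lasso fitted to $n$ observations always has a solution with at most $n$ features. We ask whether any such limit holds for the sparse group lasso neural network classifier studied by Yang and Maiti. It does not. With $m$ hidden tanh nodes and any positive weight on the lasso part of the penalty, the worst-case number of selected features has exact order $nm$. In particular, eight observations can force every global minimizer to select all $p$ features, for arbitrarily large $p$ and on an open set of designs. Removing the lasso part limits the count to $n(n+1)/2$ at every width, and $n(n-1)/2$ is attained. The variation on the output layer proposed by Yang and Maiti also restores a quadratic limit.

**Keywords:** sparse group lasso; neural network; feature selection; high-dimensional low sample-size data; representer theorem

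## 1. Introduction

When features greatly outnumber observations, a classifier is judged by how many features it uses as well as by its accuracy. For the lasso in a linear or logistic model, some solution has at most $n$ nonzero coefficients, whatever the design and the tuning parameter [7,9,12]. This saturation is one of the best known properties of the method, and the elastic net was introduced partly to escape it [14].

Feng and Simon [4] placed the sparse group lasso [11] on the input weights of a neural network. Yang and Maiti [13] studied the resulting classifier for small samples, with an $l_2$ constraint on the other parameters. They include the lasso part of the penalty to obtain additional zeros, and they report the number of selected features in each of their real data examples. They also propose replacing the constraint on the output weights by an $l_0+l_1$ penalty. Both papers study risk, and neither asks whether the number of selected features saturates.

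Existing sparsity theory suggests that it should. Representer theorems give optimal shallow networks with at most $n$ nodes [8]. For ReLU networks, [1,2] show that minimizers of several regularized problems have finitely many nodes even at infinite width, and [6] bounds the number by $n$ under a concave path penalty. For deep homogeneous networks with weight decay, [5] proves that $n(n+1)$ nodes per layer suffice and that $n^2/4$ can be necessary. Closest to our question, [10] bounds the support of a multi-task lasso solution by the product of the ranks of the design and the response. This gives a limit of $n^2$ features for the pure group lasso. All of these bounds are independent of the available width.

In this paper we show that the sparse group lasso network obeys no bound of this kind, and we determine its worst-case order. The failure is caused by the lasso part, however small its weight. To our knowledge, this is the first proof that a lasso-type network estimator can require unboundedly many features at a fixed sample size. Our upper bounds adapt standard Carathéodory and concavity arguments [5,6,10]. The main contribution is the lower bounds, which require control of all global minimizers of a non-convex problem.

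Section 2 formulates the problem and Section 3 states the results. Section 4 gives the extremal data sets, and Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2. The Feature Counting Problem

Let $X$ be an $n\times p$ design matrix with rows $x_i^T$ and columns $x_{(j)}$. Let $y_i\in\{0,1\}$ be the labels and put $\tilde y_i=2y_i-1$. The input weight matrix $\theta\in\mathbb R^{p\times m}$ has columns $\theta_k$ and rows $\theta_{(j)}^T$. For a continuous activation $\psi$, the network output is

$$\eta(x)=b+\sum_{k=1}^m\beta_k\,\psi(t_k+\theta_k^Tx).$$

Write $\ell(u)=\log(1+e^{-u})$ and $\sigma(u)=1/(1+e^{-u})$. For $\alpha\in[0,1]$, the sparse group lasso penalty is

$$\Omega(\theta)=\alpha\sum_{j=1}^p\|\theta_{(j)}\|_2+(1-\alpha)\sum_{j=1}^p\|\theta_{(j)}\|_1 .$$

Given $\lambda,K>0$, the estimator in Equation (3) of [13] solves

$$\min\ \frac1n\sum_{i=1}^n\ell\big(\tilde y_i\eta(x_i)\big)+\lambda\Omega(\theta)
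\quad\text{subject to}\quad \|\beta\|_2^2+\|t\|_2^2+b^2\le K. \tag{1}$$

The variation proposed in Section 6 of [13], with $\lambda_3\ge0$ and $\lambda_4>0$, solves

$$\min\ \frac1n\sum_{i=1}^n\ell\big(\tilde y_i\eta(x_i)\big)+\lambda\Omega(\theta)+\lambda_3\|\beta\|_0+\lambda_4\|\beta\|_1
\quad\text{subject to}\quad \|t\|_2^2+b^2\le K. \tag{2}$$

Both objectives are lower semicontinuous with compact feasible sublevel sets, so global minimizers exist. Throughout, "minimizer" means global minimizer.

Feature $j$ is *selected* if $\theta_{(j)}\neq0$. Duplicated features can produce dense solutions even for the linear lasso, so we count the features of a *sparsest* minimizer. For fixed activation and tuning parameters, let $S(n,m)$ be the largest value of this count over all $p$ and all data sets with $n$ observations.

## 3. The Number of Selected Features

Our main result holds for every choice of the tuning parameters with $\alpha<1$.

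**Theorem 1.** *Let $\psi=\tanh$. For every $K>0$ there is an $m_0(K)$ with the following property. Let $\alpha\in[0,1)$, $\lambda>0$ and $m\ge m_0(K)$, let $n\ge8$ be even, and put*

$$p=\lfloor 2m/3\rfloor\,\max\{1,(n-8)/2\}.$$

*There are balanced labels and a nonempty open set of $n\times p$ designs on which every minimizer of (1) selects all $p$ features. Moreover,*

$$p\le S(n,m)\le nm .$$

Thus $S(n,m)$ has order $nm$, and $S(8,m)\to\infty$ as $m\to\infty$. Since the set of designs is open, the effect does not depend on ties. It occurs for designs in general position, and with positive probability whenever the features have a positive density and $0<P(Y=1\mid x)<1$. The fit itself does not need these features, since at most $n$ columns of $X$ reproduce $X\theta$ exactly.

The next theorem gives three changes to the estimator, each of which restores a limit independent of the width.

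**Theorem 2.** *The following hold for every data set and every $m$.*

*(a) If $\alpha=1$, some minimizer of (1) selects at most $q(q+1)/2$ features, where $q=\operatorname{rank}X\le n$.*

*(b) If $\psi$ is the ReLU, then for every $\alpha$ some minimizer of (1) selects at most $n(n+1)$ features.*

*(c) For every $\psi$ and $\alpha$, some minimizer of (2) selects at most $n^2$ features.*

The quadratic order in (a) and (c) is necessary, although the network has only one output.

**Theorem 3.** *Let $\psi=\tanh$, $\alpha\in[0,1]$ and $\lambda,K>0$, and let $n\ge4$ be even. Consider either problem (1) with $m$ a multiple of $n$, or problem (2) with $m\ge n$, $\lambda_3=0$ and $\lambda_4$ sufficiently small. There is a data set with $p=n(n-1)/2$ and $\operatorname{rank}X=n-1$ on which every minimizer selects all $p$ features.*

In particular, Theorem 2(a) is attained with equality at $q=n-1$. Table 1 collects the bounds.

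**Table 1.** Bounds on $S(n,m)$ for tanh networks. The lower bounds hold under the conditions of Theorems 1 and 3.

| Estimator | Lower bound | Upper bound |
|---|---|---|
| (1) with $\alpha<1$ | $\lfloor 2m/3\rfloor\max\{1,(n-8)/2\}$ | $nm$ |
| (1) with $\alpha=1$ | $n(n-1)/2$ | $n(n+1)/2$ |
| (2) with any $\alpha$ | $n(n-1)/2$ | $n^2$ |

## 4. Extremal Data Examples

The designs in Theorems 1 and 3 are large multiples of the following two.

### 4.1. Example 1: Anchor Nodes and Probe Points

Put

$$N=\lfloor 2m/3\rfloor,\quad A=m-N,\quad \tau=A/N,\quad B=\sqrt{K/m},\quad d=\max\{1,(n-8)/2\}.$$

Take $m$ large enough that $1/2\le\tau\le0.51$ and $B^2\le1/20$. Index the $p=Nd$ features by pairs $(j,l)$ with $j\le N$ and $l\le d$. The features with a given $j$ form *block* $j$.

Choose rationally independent $\epsilon_1,\dots,\epsilon_{N-1}\in(0,0.1/N)$ and let $\epsilon_N=-\sum_{j<N}\epsilon_j$. These numbers are distinct, and for integers $n_j$,

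$$\sum_j n_j\epsilon_j=0\iff n_1=\dots=n_N. \tag{3}$$

There are four *scale observations*. The points $\xi_1\mathbf 1$ and $-\xi_2\mathbf 1$ have label 1, and the points $-\xi_1\mathbf 1$ and $\xi_2\mathbf 1$ have label 0. The numbers $\xi_1>\xi_2>0$ are given by Lemma A3.

The other observations are at *probe points*, each observed twice, once with each label. With $a=\operatorname{artanh}\tau$, the probes $v^+,v^-,v^1,\dots,v^d$ have coordinates

$$v^\pm_{jl}=\operatorname{artanh}(\tau\pm\epsilon_j),\qquad v^s_{jl}=\frac a2\big(1+d\,\mathbb 1_{\{l=s\}}\big).$$

When $n=8$ we omit $v^1$. In all cases there are $n$ observations, the labels are balanced, and every coordinate of every probe exceeds $1/4$.

The example works as follows. The scale observations force $A$ nodes, the *anchors*, to have very large input weights. The weights of each remaining node must sum to about one. Because $\sqrt{W^2+u^2}-W\to0$ as $W\to\infty$, the anchors can absorb the group penalty on every feature, and the remaining nodes then pay only the lasso penalty. This confines their weights to a simplex. Finally, the probes and (3) force each of these nodes into a different block.

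### 4.2. Example 2: The Complete Graph

Take balanced labels. Let $E$ be the $n\times\binom n2$ matrix whose column for the edge $\{i,j\}$, $i<j$, has $1$ in row $i$, $-1$ in row $j$, and zeros elsewhere. Put $X=\operatorname{diag}(\tilde y)E$, which has rank $n-1$.

No node can give the correct sign at all $n$ observations. In the limit of small $\lambda$, an optimal node gives up one observation and uses exactly the edges at that vertex. Every vertex is given up by some node, so every edge is selected.

## 5. Discussion

The lasso part of the sparse group lasso is meant to sparsify the connections of the selected features. Theorems 1 and 2 show that it also removes the guarantee that the sample size limits the number of those features. The worst case changes discontinuously at $\alpha=1$. The results also give a theoretical reason to consider the variation (2), whose $l_1$ term alone restores the guarantee.

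These are worst-case statements about global minimizers. In our examples $\lambda$ is small relative to the scale of $X$. They do not describe typical data with bounded features and the tuning prescribed in [4,13]. We have not determined the smallest $n$ for which $S(n,m)$ is unbounded, or the best asymptotic constant in Theorem 1, which lies between $1/3$ and $1$.

## Appendix A. Proof of Theorems

We begin with four lemmas. The first is the standard support reduction argument; compare [10].

**Lemma A1.** *At a sparsest minimizer of (1) or (2), the matrices $x_{(j)}\theta_{(j)}^T$ of the selected features are linearly independent. Hence, if $\theta$ has $m'$ nonzero columns, at most $nm'$ features are selected.*

**Proof.** Suppose $\sum_jc_jx_{(j)}\theta_{(j)}^T=0$ is a nontrivial relation among the selected features. Multiplying row $j$ by $1+sc_j$ preserves $X\theta$. While all factors are nonnegative, $\Omega$ is affine in $s$, and so it is constant by optimality. Moving $s$ until a factor vanishes gives a sparser minimizer. □

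**Lemma A2.** *Suppose that on $(X,y)$, for all sufficiently small $\lambda$, every minimizer selects all features. Then for any given $\lambda>0$ the same holds on $(cX,y)$ for large $c$. For problem (1), it also holds on a neighborhood of $cX$.*

**Proof.** Replacing $X$ by $cX$ is equivalent to replacing $\lambda$ by $\lambda/c$ and rescaling $\theta$.

Minimizers of (1) satisfy $\lambda\Omega(\theta)\le\log2$, so they lie in a compact set independent of the design. The objective is jointly continuous in the design and the parameters. If designs converging to $cX$ had minimizers with a zero row, a limit point would be a minimizer for $cX$ with a zero row. □

For the lower bounds we therefore fix the data and let $\lambda\to0$. All $O(\cdot)$ and $o(\cdot)$ terms involving $\lambda$ refer to this limit. We write $F$ for $n$ times the objective and rename $n\lambda$ as $\lambda$. We will use the expansion

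$$\ell(u)=\ell(u^*)-\sigma(-u^*)(u-u^*)+D(u,u^*),\qquad 0\le D(u,u^*)\le (u-u^*)^2/8. \tag{A1}$$

By strict convexity, $D(u,u^*)\to0$ implies $u\to u^*$ for fixed $u^*$.

The function $g$ in the next lemma plays the role of a dual certificate, a device familiar from [2,3].

**Lemma A3.** *For $m\ge m_0(K)$ there are $\xi_1>2$ and $\xi_2\in(0,0.1)$ with the following properties. Put*

$$r_i=B(N\tanh\xi_i-A),\quad \nu_1=\sigma(-r_1),\quad \nu_2=\sigma(r_2),\quad \gamma=\nu_2-\nu_1 .$$

*Then $\gamma>(\nu_1+\nu_2)/4$, and the odd function*

$$g(w)=\frac{\nu_1\tanh(\xi_1w)-\nu_2\tanh(\xi_2w)}{\gamma}$$

*increases strictly from $0$ to $1$ on $[0,1]$ and decreases strictly to $-1$ on $[1,\infty)$. As $w\to\infty$,*

$$1+g(w)=\big(2\nu_2/\gamma+o(1)\big)e^{-2\xi_2w}. \tag{A2}$$

**Proof.** Let $H(x)=x(1-\tanh x)$, so that $H'(x)=(1-\tanh x)\big(1-x(1+\tanh x)\big)$. The function $H$ increases on $[0,0.1]$ and decreases to zero on $[2,\infty)$. Also $0.071<H(2)<0.09<H(0.1)$. Hence the equation $H(\xi_2)=H(\xi_1)$ defines $\xi_2\in(0,0.1)$ continuously in $\xi_1\ge2$, with $\xi_2\to0$ as $\xi_1\to\infty$.

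Along this curve, compare

$$\rho=\frac{1+\tanh\xi_1}{1+\tanh\xi_2}\in(1.7,2)
\qquad\text{with}\qquad
\frac{\nu_2}{\nu_1}=\frac{1+e^{r_1}}{1+e^{-r_2}} .$$

As $\xi_1\to\infty$, the second ratio tends to $(1+e^{B(N-A)})/(1+e^{BA})$, which is at most $1$ because $N\le2A$.

At $\xi_1=2$ we have $\xi_2>H(2)$, so $\tanh\xi_1>0.96$ and $\tanh\xi_2>0.07$. Thus $r_1\ge0.45BN$ and $r_1+r_2\ge0.01BN$. Since $BN\to\infty$ as $m\to\infty$, for $m\ge m_0(K)$ we get

$$\nu_2/\nu_1\ge\tfrac12\min\{e^{r_1},e^{r_1+r_2}\}>2.$$

By continuity, $\nu_2/\nu_1=\rho$ for some $\xi_1>2$. Fix this value. The bound on $\gamma$ follows from $\rho>5/3$.

The identity $\nu_1(1+\tanh\xi_1)=\nu_2(1+\tanh\xi_2)$ gives $g(1)=1$. Multiplying it by $H(\xi_1)=H(\xi_2)$ gives $g'(1)=0$. Since $\cosh(\xi_1w)/\cosh(\xi_2w)$ is strictly increasing for $w>0$, the derivative $g'$ is positive before $1$ and negative after $1$. Finally, (A2) follows from $1-\tanh z\sim2e^{-2z}$. □

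In Example 1, let $L$ be the total loss of the four scale observations and let $L^*=2\ell(r_1)+2\ell(-r_2)$. Put $w_k=\mathbf 1^T\theta_k$ and

$$T(z,t)=\frac{\tanh(z+t)+\tanh(z-t)}2,\qquad
G_k=\frac{\nu_1T(\xi_1w_k,t_k)-\nu_2T(\xi_2w_k,t_k)}{\gamma}.$$

Let $D$ be the sum of the four remainders in (A1), with $u=\tilde y_i\eta(x_i)$, and with $u^*=r_1$ at $\pm\xi_1\mathbf1$ and $u^*=-r_2$ at $\pm\xi_2\mathbf1$.

**Lemma A4.** *Every feasible parameter of (1) satisfies*

$$L-L^*=2\gamma\sum_k(B-\beta_kG_k)+D \tag{A3}$$

*and*

$$L-L^*\ge\frac\gamma B\Big[b^2+\tfrac12\|t\|_2^2+\sum_k(\beta_k-BG_k)^2\Big]+\gamma B\sum_k\big(1-g(w_k)^2\big)+D. \tag{A4}$$

*Every term on the right of (A4) is nonnegative.*

**Proof.** We have $\eta(\xi\mathbf1)-\eta(-\xi\mathbf1)=2\sum_k\beta_kT(\xi w_k,t_k)$. Since $g(1)=1$, we also have $\nu_1r_1-\nu_2r_2=B(N\gamma+A\gamma)=mB\gamma$. Summing (A1) over the four observations gives (A3).

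The constraint reads $mB^2\ge b^2+\sum_k(\beta_k^2+t_k^2)$. It implies

$$2B\sum_k(B-\beta_kG_k)\ge b^2+\sum_k\Big[(\beta_k-BG_k)^2+t_k^2+B^2(1-G_k^2)\Big].$$

Since $|\tanh''|\le1$, we have $|T(z,t)-\tanh z|\le t^2/2$. Lemma A3 then gives $|G_k-g(w_k)|\le2t_k^2$, $|G_k|\le4$ and $|g|\le1$. Therefore $G_k^2\le g(w_k)^2+10t_k^2$. Using $B^2\le1/20$ yields (A4). □

### Proof of Theorem 1

The upper bound is Lemma A1. For the lower bound, take Example 1 and any sequence of minimizers with $\lambda\to0$. By Lemma A2, it suffices to show that some subsequence eventually selects all features. We pass to subsequences freely.

A probe $v$ contributes the loss

$$\ell(\eta(v))+\ell(-\eta(v))=2\log2+2\log\cosh(\eta(v)/2).$$

Let $F^*$ be $L^*$ plus $2\log2$ for each probe. Put $\kappa=1-\alpha+\alpha/\sqrt A$ and $c=4B\nu_2$. For $c'>0$ define

$$\mu(c')=\min_{w\in\mathbb R}\big(c'e^{-2\xi_2w}+\lambda\kappa w\big)=\frac{\lambda\kappa}{2\xi_2}\Big(1+\log\frac{2\xi_2c'}{\lambda\kappa}\Big).$$

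Then $\mu(c)\to0$ and $\mu(c+o(1))=\mu(c)+o(\lambda)$. Let $W$ attain $\mu(c)$, so that $e^{-2\xi_2W}$ is a constant multiple of $\lambda$.

*Step 1: a competitor.* Set $t=0$ and $b=0$. For $k\le N$, let $\beta_k=B$, and let $\theta_k$ equal $1/d$ on block $k$ and zero elsewhere. For $k>N$, let $\beta_k=-B$ and $\theta_k=(W/p)\mathbf1$. This parameter is feasible, and

$$\Omega=\alpha\sqrt{AW^2+N^2}+(1-\alpha)(AW+N)=A\kappa W+(1-\alpha)N+o(1).$$

Here $D=O(\lambda^2)$, so (A2) and (A3) give $L-L^*=Ace^{-2\xi_2W}+o(\lambda)$.

At each probe $v$ we have $\sum_{k\le N}\tanh(v^T\theta_k)=N\tau=A$. Hence $\eta(v)=BA(1-\tanh(W\bar v))$, where $\bar v>1/4$ is the mean coordinate of $v$. The excess loss of the probes is thus $O(e^{-W})$, which is $o(\lambda)$ because $2\xi_2<1$. Consequently the minimizers satisfy

$$F-F^*\le A\mu(c)+\lambda(1-\alpha)N+o(\lambda). \tag{A5}$$

*Step 2: two kinds of nodes.* Changing the sign of $(\theta_k,t_k,\beta_k)$ changes neither the objective nor the constraint, so assume $w_k\ge0$. By (A5), $F-F^*\to0$. Hence $\eta(v)\to0$ at every probe, and every term on the right of (A4) tends to zero. In particular $b\to0$ and $t\to0$. By Lemma A3, along a subsequence each node satisfies

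$$(w_k,\beta_k)\to(1,B)\qquad\text{or}\qquad(w_k,\beta_k)\to(\infty,-B).$$

If $N'$ nodes are of the first kind, then $\eta(\xi_1\mathbf1)\to B\big(N'\tanh\xi_1-(m-N')\big)$. Since $D\to0$, this limit is $r_1$, so $N'=N$. Number these nodes $1,\dots,N$. The others are the anchors.

*Step 3: the weights are asymptotically nonnegative.* For every row, the Cauchy–Schwarz inequality bounds its $l_2$ norm below by $A^{-1/2}$ times the $l_1$ norm of its anchor entries. Thus

$$\Omega(\theta)\ge\kappa\sum_{k>N}\|\theta_k\|_1+(1-\alpha)\sum_{k\le N}\|\theta_k\|_1 .$$

For an anchor, (A2) gives

$$\gamma B\big(1-g(w_k)^2\big)+\lambda\kappa w_k=(c+o(1))e^{-2\xi_2w_k}+\lambda\kappa w_k\ge\mu(c)+o(\lambda).$$

Combining these two bounds with (A4), and using $w_k\to1$ for $k\le N$, we obtain

$$\begin{aligned}
F-F^*\ge{}& A\mu(c)+\lambda(1-\alpha)N+o(\lambda)\\
&+\lambda\kappa\sum_{k>N}\big(\|\theta_k\|_1-w_k\big)+\lambda(1-\alpha)\sum_{k\le N}\big(\|\theta_k\|_1-w_k\big).
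\end{aligned}$$

Each difference $\|\theta_k\|_1-w_k$ is twice the $l_1$ norm of the negative part of $\theta_k$. Since $\alpha<1$, comparison with (A5) shows that all negative parts tend to zero.

Along a subsequence, $\theta_k$ therefore converges to a probability vector $\pi_k$ for each $k\le N$. The probes have positive coordinates, so $v^T\theta_k\to\infty$ for every anchor. The limit $\eta(v)\to0$ now becomes

$$\sum_{k\le N}\tanh(v^T\pi_k)=A=N\tau\qquad\text{for every probe }v. \tag{A6}$$

*Step 4: all features are used.* The function $\tanh$ is strictly concave on $(0,\infty)$. By Jensen's inequality, every probability vector $\pi$ satisfies

$$\tanh(\pi^Tv^+)+\tanh(\pi^Tv^-)\ge\sum_{j,l}\pi_{jl}\big[(\tau+\epsilon_j)+(\tau-\epsilon_j)\big]=2\tau .$$

Because the $\epsilon_j$ are distinct, equality holds only if $\pi$ is supported on one block. By (A6), equality holds for every $\pi_k$.

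Let $n_j$ be the number of the $\pi_k$ supported on block $j$. Equation (A6) for $v^+$ gives $\sum_jn_j\epsilon_j=0$. Since $\sum_jn_j=N$, property (3) gives $n_j=1$ for all $j$. This completes the case $d=1$.

If $d>1$, the $d$ numbers $\pi_k^Tv^s$ are positive and have mean $a$. Hence $\sum_s\tanh(\pi_k^Tv^s)\le d\tau$, with equality only if $\pi_k$ is uniform on its block. Summing (A6) over $s$ forces equality for every $k$. Every feature thus has a weight converging to $1/d$, and so it is eventually selected. □

### Proof of Theorem 2

Take a sparsest minimizer and let $I=\{k:\theta_k\ne0\}$.

(a) The matrix $\theta$ minimizes the convex function $\sum_j\|\theta_{(j)}\|_2$ with $X\theta$ held fixed. Hence this function has a subgradient at $\theta$ of the form $X^TU$, with $U\in\mathbb R^{n\times m}$. For a selected feature this means $\theta_{(j)}^T=\|\theta_{(j)}\|_2\,x_{(j)}^TU$, so

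$$x_{(j)}\theta_{(j)}^T=\|\theta_{(j)}\|_2\,x_{(j)}x_{(j)}^TU .$$

By Lemma A1, the matrices $x_{(j)}x_{(j)}^T$ of the selected features are linearly independent. They are symmetric with range in the column space of $X$, so there are at most $q(q+1)/2$ of them.

(b) By (a) we may assume $\alpha<1$. For $k\in I$, multiply $(\theta_k,t_k,\beta_k)$ by $\sqrt{1+sc_k}$. The output of the node and its share of the constraint are both multiplied by $1+sc_k$. If $|I|>n+1$, some nonzero vector $(c_k)$ preserves all $n$ fitted values and the left side of the constraint.

Near $s=0$ the group penalty is then concave in $s$, and the lasso penalty is strictly concave. This contradicts optimality. So $|I|\le n+1$, and Lemma A1 applies.

(c) Every $k\in I$ has $\beta_k\ne0$, since otherwise setting $\theta_k=0$ lowers the objective. If $|I|>n$, the vectors $\psi(X\theta_k+t_k\mathbf1)$, $k\in I$, satisfy a nontrivial linear relation with coefficients $c_k$.

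Replacing $\beta_k$ by $\beta_k+sc_k$ preserves the fitted values. Until one of these coordinates vanishes, $\|\beta\|_0$ is constant and $\|\beta\|_1$ is affine, hence constant by optimality. When a coordinate vanishes, setting the corresponding $\theta_k$ to zero strictly lowers the objective. So $|I|\le n$, and Lemma A1 applies. □

### Proof of Theorem 3

We use Example 2 and pass to a maximum margin problem as $\lambda\to0$, in the manner of [9]. By Lemma A2, it again suffices to show that any sequence of minimizers has a subsequence that eventually selects all features.

By sign symmetry assume $\beta_k\ge0$. Put

$$u_{ik}=(E\theta_k)_i+\tilde y_it_k,\qquad \delta_k=n-2-\sum_i\tanh u_{ik}.$$

Then $\sum_iu_{ik}=0$, and the margins are $M_i=\tilde y_i\eta(x_i)=\tilde y_ib+\sum_k\beta_k\tanh u_{ik}$.

*Step 1: a bound for one node.* Suppose exactly one coordinate $u_{ik}$ is nonpositive. Given $j\ne i$, choose a third index $j'$. Since $-u_{ik}\ge u_{j'k}$, we have $\tanh u_{ik}+\tanh u_{j'k}\le0$. Therefore

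$$\delta_k\ge1-\tanh u_{jk}\ge e^{-2u_{jk}}\qquad(j\ne i). \tag{A7}$$

Otherwise at least two coordinates are nonpositive. Let $P\ge0$ be the largest coordinate. The smallest is at most $-P/(n-1)$, so

$$\delta_k\ge1-\tanh P+\tanh\big(P/(n-1)\big).$$

The right side has a positive infimum over $P\ge0$. Thus $\delta_k>0$ always, and the first case applies whenever $\delta_k$ is small enough.

*Step 2: a competitor.* For problem (1), set $h=m/n$, $B=\sqrt{K/m}$ and $M^*=(n-2)hB$. For problem (2), define $M^*$ by $(n-2)\sigma(-M^*)=n\lambda_4$, and set $h=1$ and $B=M^*/(n-2)$. We take $\lambda_4$ small enough that $M^*$ exists and $2B>\sqrt K$.

Let $\nu=\sigma(-M^*)$, and let $D$ now be the sum of the remainders in (A1) at $u=M_i$, $u^*=M^*$. Since $\sum_iM_i=\sum_k\beta_k(n-2-\delta_k)$, we have

$$F=\text{const}+\Gamma+\nu\sum_k\beta_k\delta_k+D+\lambda\Omega(\theta).$$

Here $\Gamma=\nu(n-2)(mB-\|\beta\|_1)\ge0$ for (1), and $\Gamma=0$ for (2).

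Let $R=\frac12\log(1/\lambda)$. Assign $h$ nodes to each vertex $i$. Give each the output weight $B$ and weights $\pm R$ on the edges at $i$, with signs such that $(E\theta_k)_j=R$ for all $j\ne i$. Set all other parameters to zero. This competitor has $\Gamma=0$ and $\sum_k\beta_k\delta_k+D=O(\lambda)$. Its penalty is $\Omega=Rp\omega$, where $\omega=\alpha\sqrt{2h}+2h(1-\alpha)$. Hence the minimizers satisfy

$$\Omega(\theta)\le Rp\omega+O(1),\qquad \sum_k\beta_k\delta_k+D=O(\lambda R). \tag{A8}$$

*Step 3: every vertex is given up.* The vectors $\beta$ and $t$ are bounded in both problems. Along a subsequence, $\beta\to\bar\beta$, $b\to\bar b$ and $\theta/R\to\vartheta$, with $\Omega(\vartheta)\le p\omega$.

Suppose $\bar\beta_k>0$. By (A7) and (A8), along a further subsequence there is a fixed vertex $i(k)$ with $u_{jk}\ge R-O(\log R)$ for all $j\ne i(k)$. Thus

$$(E\vartheta_k)_j\ge1\quad(j\ne i(k)),\qquad (E\vartheta_k)_{i(k)}\le-(n-1). \tag{A9}$$

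Let $z_i$ be the sum of $\bar\beta_k$ over these nodes with $i(k)=i$. Since $D\to0$,

$$M^*=\tilde y_i\bar b+\|\bar\beta\|_1-2z_i .$$

Summing over $i$ gives $\|\bar\beta\|_1=nhB$, and hence $2z_i=2hB+\tilde y_i\bar b$.

For (1), the equality $\|\bar\beta\|_1=mB$ and the constraint force $\bar\beta_k=B$ for all $k$ and $\bar b=0$. For (2), $2B>\sqrt K\ge|\bar b|$ gives $z_i>0$. In both cases there is a set $J$ of nodes satisfying (A9) that contains exactly $h$ nodes with $i(k)=i$ for each $i$.

*Step 4: every edge is used.* Each edge $e$ contains $i(k)$ for exactly $2h$ nodes $k\in J$. By (A9) and the Cauchy–Schwarz inequality in each row,

$$nh(n-1)\le\sum_e\ \sum_{k\in J:\ i(k)\in e}|\vartheta_{ek}|\le\frac{2h}\omega\,\Omega(\vartheta)\le2hp=nh(n-1).$$

The middle inequality would be strict if $\vartheta$ had a nonzero entry outside those in the sum. So, for $k\in J$, the column $\vartheta_k$ is supported on the edges at $i(k)$.

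Given an edge $e=\{i,j\}$, choose $k\in J$ with $i(k)=i$. Then $|\vartheta_{ek}|=(E\vartheta_k)_j\ge1$. Every row of $\vartheta$ is nonzero, so every feature is eventually selected. □
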